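# Threshold Minimum Cuts and Balanced Cuts in Planar Graphs: Exact Solutions in Quasi-Polynomial Time for Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flooding attack on a replicated service succeeds once a client is cut off from enough servers. The cheapest such attack is a *Threshold Minimum Cut (TMC)*. Finding one is NP-hard in general graphs, and for planar graphs previous work gives approximation algorithms. We show that in undirected planar graphs with positive integer costs, both the edge and the node version can be solved **exactly** in deterministic time $n^{O(\log(\mathrm{OPT}+2))}$. This is $n^{O(\log n)}$ when the costs are polynomially bounded.

The same bound holds for balanced cuts. For fixed $q\ge2$ and $\gamma>0$, we find a minimum-cost edge or node cut that splits a connected planar graph into $q$ parts of at most $(1/q+\gamma)n$ nodes each. This includes the classical minimum $2/3$-balanced separator problem. With polynomially bounded costs, none of these problems is NP-hard unless NP has quasi-polynomial algorithms. For arbitrary nonnegative costs we obtain $(1+\varepsilon)$-approximations in time $n^{O(\log(n/\varepsilon))}$ that satisfy the threshold or balance constraint exactly. Minimum bisection, where $\gamma=0$, is not covered.

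## I. Introduction

Link-flooding attacks such as Crossfire [1] deny service by removing connectivity. When a service is replicated, or protected by a threshold protocol, the attacker only has to separate the victim from sufficiently many servers, and may choose which ones. Duan, Jafarian, Al-Shaer and Xu [2] model this by the TMC problem: given a client $A$, a set of $k$ service nodes and a threshold $l$, find the cheapest cut that disconnects at least $l$ service nodes from $A$. The edge version is called TMEC and the node version TMNC. Closely related unbalanced cuts were studied in [3].

TMEC is NP-complete in general graphs, even with costs $1$ and $n^2$ [2]. The same paper asks which minimum cut problems become tractable in planar graphs, and why. Duan [4] recently derived an $O(\log n)$-approximation for general TMEC from Räcke's decomposition [5]. For planar graphs he obtained ratio $2$ for TMEC, and ratio $2\Delta$ for TMNC when the deletable nodes have degree at most $\Delta$. He left open the removal of the factor $\Delta$.

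These planar bounds come from the older *balanced cut* problem. Lipton and Tarjan [6] showed that planar graphs have small balanced separators, and the search for the smallest one goes back at least to Rao [7]. Park and Phillips [8] solved the related minimum quotient cut problem exactly for unary weights. For edge cuts with at most two thirds of the nodes on each side, Garg, Saran and Vazirani [9] gave a $2$-approximation. If the balance constraint may be violated, there is a constant-factor approximation for node cuts [10] and a polynomial-time approximation scheme for edge cuts [11].

With large node weights the planar separator problems are NP-complete [12]. To our knowledge, no quasi-polynomial exact algorithm was known for planar TMC or planar balanced cuts, even with unit costs and weights. The exact algorithms we know of, such as [13], are exponential in a power of $n$ or of the cut size.

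We prove the following for undirected planar graphs.

1. With positive integer costs, TMEC and TMNC can be solved exactly in time $n^{O(\log(\mathrm{OPT}+2))}$. No degree bound is needed (Theorem V.2).
2. With positive integer costs, minimum edge and node cuts of a connected graph into $q$ parts of at most $(1/q+\gamma)n$ nodes can be found within the same bound, for fixed $q$ and $\gamma>0$ (Theorem V.3).
3. With arbitrary nonnegative costs, all these problems have quasi-polynomial approximation schemes that return feasible solutions (Corollary V.5).

The proof has three steps. First, an optimal cut never spends more inside a light part of the graph than it would cost to cut that part off. Second, this property lets us compute a short list of paths, without knowing the cut, such that every node has a listed path to $A$ meeting the cut only $O(\log(\mathrm{OPT}+2))$ times. Third, a planar graph can be decomposed along any such system of paths, even if they cross each other.

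Several ingredients are borrowed. The first step is a pushing argument like that used for important separators [14]. The second combines region growing [15] with the relaxation method for linear inequalities [16]. The third adapts the tripod decomposition of Pilipczuk and Siebertz [17] and Dujmović et al. [18], who use paths of a single spanning tree. Dynamic programming over solutions with few crossings is familiar from Arora's scheme [19] and from work on planar sparsest cut [20]. There the solution is modified, at some cost, to reduce its crossings. Here the optimum itself has few crossings, so the algorithm is exact.

Section II defines the problems and proves the pushing property. Section III constructs the paths, and Section IV gives the planar decomposition. Section V presents the algorithms. Section VI lists open questions.

## II. Threshold and Balanced Cut Problems

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge3$ nodes. For a function $f$ on $V$, write $f(U)=\sum_{u\in U}f(u)$. Let $N(U)$ be the set of nodes outside $U$ with a neighbor in $U$.

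Each node has a positive integer cost $c(u)$ and a nonnegative integer weight $w(u)$. Put $W=w(V)$ and assume $W>0$. Some nodes may be declared undeletable. We consider only instances that have a feasible solution.

**Definition II.1.** A *labeling* is a map $\sigma:V\to\{0,1,\dots,q\}$. It *violates* an edge if the two ends have different nonzero labels, and it is *valid* if it violates no edge of $G$. Its *cut* is $\sigma^{-1}(0)$, and its *cost* is $c(\sigma^{-1}(0))$. Its *profile* is
$$\big(c(\sigma^{-1}(0)),\,w(\sigma^{-1}(1)),\dots,w(\sigma^{-1}(q))\big).$$
Profiles of labelings of subsets of $V$ are defined in the same way.

Both problems below ask for a valid labeling of minimum cost whose cut contains no undeletable node.

**Definition II.2 (TMNC).** Here $q=2$, the client $A$ is undeletable, and $w$ is the indicator of the $k$ service nodes. We require $\sigma(A)=1$ and $w(\sigma^{-1}(1))\le k-l$.

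This is the usual problem. After the cut of such a labeling is deleted, the component of $A$ lies in $\sigma^{-1}(1)$. Conversely, given a threshold cut, label the component of $A$ by $1$ and all other surviving nodes by $2$.

A deleted service node counts as disconnected. The convention of [4] is obtained by making the service nodes undeletable. Connectedness of $G$ is no restriction for TMC, since we can pass to the component of $A$ and lower $l$ accordingly.

**Definition II.3 (Balanced node cut).** Given $q\ge2$ and $0<\gamma\le1/2$, we require $w(\sigma^{-1}(i))\le(1/q+\gamma)W$ for $i=1,\dots,q$.

The case $q=2$, $\gamma=1/6$ is the separator notion of [6].

In the edge versions, edges have costs and are deleted in place of nodes. To reduce them to the node versions, subdivide each edge by a node of weight $0$ that carries the edge's cost, and make the original nodes undeletable. This preserves planarity and the optimum, and a planar graph grows to at most $4n$ nodes. From now on we treat node cuts only.

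We fix an integer budget $B\ge2$ and look for solutions of cost at most $B$. We give cost $B+1$ to every undeletable node and to every node of cost more than $B$. This does not change the solutions within the budget, and now
$$1\le c(u)\le B+1\qquad\text{for all }u\in V.$$

**Definition II.4.** Let $\mu$ be a nonnegative integer function on $V$ with $\mu(V)>0$, and let $h\ge2$ be an integer. A set $Z$ is *light* if $\mu(Z)\le\mu(V)/h$. A *patch* is a pair $(Z,D)$ of disjoint node sets such that $Z$ is light and $N(Z)\subseteq D$. A set $C$ is *$(\mu,h)$-stable* if
$$c\big(C\cap(Z\cup D)\big)\le c(D)\qquad\text{for every patch }(Z,D).$$

**Lemma II.5.** *Let $C$ be the cut of an optimal labeling $\sigma$, and suppose $c(C)\le B$.*

*(a) For TMNC, $C$ is $(\mu,2)$-stable, where $\mu$ is the indicator of $A$.*

*(b) For balanced node cut, $C$ is $(w,\lceil1/\gamma\rceil)$-stable.*

*Proof.* Let $(Z,D)$ be a patch. If $c(D)>B$ there is nothing to prove. So assume $c(D)\le B$, in which case $D$ contains no undeletable node.

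In case (a) put $i=2$. In case (b) let $i$ be a nonzero label whose class has least weight. Define $\sigma'$ to be $0$ on $D$, $i$ on $Z$, and equal to $\sigma$ elsewhere. An edge with one end in $Z$ has its other end in $Z\cup D$, so $\sigma'$ is valid. Every nonzero class other than $i$ can only shrink.

In case (a), lightness means $A\notin Z$, and $A\notin D$ because $A$ is undeletable. Thus $\sigma'(A)=1$ and $\sigma'$ is feasible. In case (b), class $i$ now has weight at most $W/q+\gamma W$, so $\sigma'$ is again feasible.

The cost of $\sigma'$ is $c(C)-c(C\cap(Z\cup D))+c(D)$. By optimality it is at least $c(C)$. ∎

## III. Paths That Rarely Meet an Optimal Cut

This section does not use planarity. Fix $\mu$, $h$ and a root $A$. For TMNC the root is the client, and for balanced cuts it is any node. Put
$$\rho=2+\lceil2\ln(B+1)\rceil,\qquad L=h(2\rho+1)=O(h\log B).$$

We regard a vector $x\in[0,1]^V$ as a fractional guess of the cut. Either the guess admits a short path to $A$, or we can find an inequality that distinguishes it from every stable cut within the budget.

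**Lemma III.1.** *Given a rational $x\in[0,1]^V$ and a node $v$, one can obtain in polynomial time one of the following outcomes:*

*(i) a path $P$ from $v$ to $A$ with $x(P)\le L$;*

*(ii) the inequality $\sum_{u\in V}c(u)x(u)\ge B+1$;*

*(iii) a patch $(Z,D)$ with $\sum_{u\in Z\cup D}c(u)x(u)\ge c(D)+1$.*

*Proof.* Let $d(u,z)$ be the minimum of $x(P)$ over paths from $u$ to $z$, counting both ends. This function is symmetric and satisfies the triangle inequality. If $d(v,A)\le L$, we have (i). Assume $d(v,A)>L$.

*Finding a light ball.* Along a shortest path from $v$ to $A$, the value $d(v,\cdot)$ starts at $x(v)\le1$ and rises by at most $1$ per step. So for $j=0,\dots,h-1$ the path has a node $u_j$ with
$$j(2\rho+1)\le d(v,u_j)\le j(2\rho+1)+1.$$
For $i\ne j$ we get $d(u_i,u_j)\ge2\rho$. The $h$ balls $\{z:d(u_j,z)<\rho\}$ are therefore disjoint, and one of them is light. Let $u$ be its center.

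*Growing the ball.* For $0<r\le\rho$ define
$$Z_r=\{z:d(u,z)<r\},\qquad D_r=\{z:d(u,z)-x(z)<r\le d(u,z)\}.$$
The set $Z_r$ is light. If $z\in N(Z_r)$, then $r\le d(u,z)<r+x(z)$, so $z\in D_r$. Hence $(Z_r,D_r)$ is a patch.

Moreover, $D_r\ne\emptyset$. If $Z_r$ is empty, then $u\in D_r$. Otherwise $Z_r$ is a nonempty proper subset of $V$, because it is light, and so $N(Z_r)\neq\emptyset$. It follows that $c(D_r)\ge1$.

There are at most $2n+1$ distinct pairs $(Z_r,D_r)$. We test each for (iii). Suppose all the tests fail, and put
$$F(r)=\int_0^r c(D_s)\,ds .$$
A node $z$ belongs to $D_s$ only for $s$ in an interval of length $x(z)$. If this happens for some $s\le r$, then $z\in Z_r\cup D_r$. Therefore
$$F(r)\le\sum_{z\in Z_r\cup D_r}c(z)x(z)<c(D_r)+1\le2c(D_r).$$
The function $F$ is continuous and piecewise linear, with $F'(r)=c(D_r)$ except at finitely many points. Thus $F'\ge F/2$ away from those points. Since $F(1)\ge1$,
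$$\sum_{z\in V}c(z)x(z)\ge F(\rho)\ge e^{(\rho-1)/2}\ge B+1.$$
This is (ii). ∎

Algorithm 1 corrects the guess repeatedly. When it finds a short path, it records the path and continues as if the unknown cut met that path too often. We show that this assumption cannot be right every time.

> **Algorithm 1: Constructing the path list**
>
> 1. Set $M=n(B+1)^2$ and $\mathcal P=\emptyset$.
> 2. For each $v\in V$, set $x=0$ and repeat the following $nM+1$ times.
>    - Apply Lemma III.1 to $x$ and $v$.
>    - In case (i), add $P$ to $\mathcal P$, and let $a$ be $-1$ on $P$ and $0$ elsewhere.
>    - In case (ii), let $a=c$.
>    - In case (iii), let $a$ equal $c$ on $Z\cup D$ and $0$ elsewhere.
>    - Replace $x$ by $x-a/M$, and clip every coordinate to $[0,1]$.
> 3. Return $\mathcal P$.

**Theorem III.2.** *Algorithm 1 runs in time polynomial in $B$ and the input size, and returns $O(n^3B^2)$ paths. For every $(\mu,h)$-stable set $C$ with $c(C)\le B$ and every node $v$, the list contains a path from $v$ to $A$ with at most $L$ nodes in $C$.*

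*Proof.* There are $n(nM+1)$ iterations, and every coordinate of $x$ remains a multiple of $1/M$. This gives the bounds on time and size.

Fix $C$ and $v$, and let $y$ be the indicator vector of $C$. Suppose every path recorded for $v$ has at least $L+1$ nodes in $C$. Then each iteration for $v$ satisfies
$$\langle a,x-y\rangle\ge1 .$$
In case (i), the left side equals $|P\cap C|-x(P)$. In case (ii), the inequality follows from $c(C)\le B$. In case (iii), it follows from stability.

In all cases $\|a\|^2\le M$, so
$$\|x-a/M-y\|^2\le\|x-y\|^2-\frac2M+\frac1M .$$
Clipping does not increase the distance to $y\in[0,1]^V$. Hence $\|x-y\|^2$ falls by at least $1/M$ in each of the $nM+1$ iterations. It is at most $n$ initially, which is a contradiction. ∎

## IV. Decomposition of Planar Graphs

Now let $G$ be planar. Add edges to obtain a simple triangulation $G^+$ of the sphere on the same nodes. The added edges are used only in the decomposition, and validity of labelings still refers to $G$.

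In this section, "connected" and "adjacent" refer to $G^+$. Two disjoint sets are adjacent if an edge joins them. We write $N^+$ for neighborhoods in $G^+$.

For each node $v$, fix an arbitrary path $P_v$ in $G$ from $v$ to $A$. A *prefix* of $P_v$ is a subpath starting at $v$.

**Definition IV.1.** A *tripod* is a nonempty connected node set that is the union of at most three prefixes of the paths $P_v$.

A *region* is a nonempty connected set $U\subseteq V\setminus\{A\}$ for which there are tripods $T_1,\dots,T_j$, with $1\le j\le3$, such that

- the sets $U,T_1,\dots,T_j$ are pairwise disjoint and pairwise adjacent, and
- $N^+(U)\subseteq T_1\cup\dots\cup T_j$.

Since $P_A$ is a single node, $\{A\}$ is a tripod. So every component of $G^+-A$ is a region.

**Lemma IV.2.** *Every region $U$ contains a tripod $T$ such that each component of $G^+[U\setminus T]$ is a region.*

*Proof.* Let $T_1,\dots,T_j$ be as in the definition, and give the nodes of $T_i$ color $i$. For $v\in U$, let $Q_v$ be the longest prefix of $P_v$ contained in $U$. Since $A\notin U$, the path continues after $Q_v$, and its next node lies in some $T_i$. Give $v$ this color $i$.

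We claim that there are pairwise adjacent nodes $v_1,\dots,v_j\in U\cup T_1\cup\dots\cup T_j$, at least one of them in $U$, such that $v_i$ has color $i$.

*Case $j=1$.* Take any node of $U$.

*Case $j=2$.* There is a path from $T_1$ to $T_2$ whose interior is nonempty and lies in $U$. One of its edges has ends of different colors. Take these ends.

*Case $j=3$.* Choose an edge between each pair of the tripods. Inside each $T_i$, join the two chosen endpoints by a path, possibly a single node. This gives a simple cycle $\Omega$ made of three monochromatic paths.

The connected set $U$ lies in the interior of one of the two closed discs bounded by $\Omega$. Let $H$ be the subgraph drawn in that disc, and put $T_i'=T_i\cap V(H)$. Each $T_i'$ is connected in $H$. Indeed, a path in $T_i$ from an interior node to $\Omega$ stays in the disc until it first reaches $\Omega$, and it does so on the path $\Omega\cap T_i$. The set $U$ is a component of $H-(T_1'\cup T_2'\cup T_3')$ and is adjacent in $H$ to all three sets $T_i'$.

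We make two observations.

1. No other component of $H-(T_1'\cup T_2'\cup T_3')$ is adjacent to all three sets $T_i'$.
2. No face inside the disc has a corner in each of $T_1',T_2',T_3'$.

To see this, add to $H$ a new node outside the disc, joined to every node of $\Omega$. If the second statement fails, also add a node inside the offending face, joined to its corners. The graph remains planar. In either case, the outside node, the set $U$, and the offending component or face node are each adjacent to all of $T_1',T_2',T_3'$. This is a $K_{3,3}$ minor, which is impossible.

Now color each component other than $U$ with the color of one set $T_i'$ adjacent to it. All nodes of $H$ are then colored. Exactly one edge of $\Omega$ has the colors $\{1,2\}$, and every other edge of $H$ with these colors borders two faces inside the disc. So some face inside the disc has an odd number of such edges. Its three corners have distinct colors, as in Sperner's lemma.

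By the first observation, this face has no corner in a component other than $U$. By the second, its corners do not all lie in $T_1'\cup T_2'\cup T_3'$. Its corners therefore prove the claim.

Let $T$ be the union of the prefixes $Q_{v_i}$ with $v_i\in U$. It is a nonempty subset of $U$. It is connected because the nodes $v_i$ are pairwise adjacent, so it is a tripod. It is also adjacent to every $T_i$. If $v_i\in U$, the node following $Q_{v_i}$ lies in $T_i$. Otherwise $v_i$ itself lies in $T_i$ and is adjacent to a chosen node in $U$.

Thus $T_1,\dots,T_j,T$ are pairwise disjoint, pairwise adjacent tripods. Let $U'$ be a component of $G^+[U\setminus T]$. All its neighbors lie in these tripods, and it has at least one neighbor. It cannot be adjacent to four of them, since that would give a $K_5$ minor. The tripods adjacent to $U'$ therefore show that $U'$ is a region. ∎

## V. Algorithms for TMC and Balanced Cuts in Planar Graphs

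We do not know which listed paths rarely meet the optimal cut. We therefore search over all the resulting decompositions by dynamic programming.

Let $\mathcal Q$ be the set of prefixes of the paths returned by Algorithm 1. Call a labeling of $Q\in\mathcal Q$ *sparse* if it has at most $L$ zeros and violates no edge of the path $Q$. Such a labeling is constant on each stretch that contains no zero. So $Q$ has at most $(n+1)^Lq^{L+1}$ sparse labelings.

A *piece* is a pair $(T,\pi)$, where $T$ is the union of one, two or three members of $\mathcal Q$, and $\pi$ is a labeling of $T$ that is sparse on each of them. The number of pieces is at most
$$K=\big(|\mathcal Q|\,(n+1)^Lq^{L+1}\big)^3 .$$

A *state* is a pair $(U,\tau)$ obtained from one, two or three pieces with disjoint node sets. The set $U$ is a component of $G^+$ after these nodes are removed, and $\tau$ is the labeling that the pieces induce on $N^+(U)$. There are at most $3nK^3$ states.

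For each state we compute a set $\mathcal F(U,\tau)$ of profiles of labelings of $U$, and store one labeling with each profile. Sums of sets of profiles are taken elementwise. Profiles of cost more than $B$ are always discarded.

> **Algorithm 2: The dynamic program**
>
> 1. Run Algorithm 1, and list all pieces and states.
> 2. Process the states $(U,\tau)$ in order of increasing $|U|$. Start with $\mathcal F(U,\tau)=\emptyset$. For each piece $(T,\pi)$ with $T\subseteq U$, do the following.
>    - Skip the piece if $\pi\cup\tau$ violates an edge of $G$ with one end in $T$ and the other in $T\cup N^+(U)$.
>    - Let $U_1,\dots,U_m$ be the components of $G^+[U\setminus T]$, and let $\tau_i$ be the restriction of $\pi\cup\tau$ to $N^+(U_i)$. Skip the piece unless every $(U_i,\tau_i)$ is a state.
>    - Add $\operatorname{profile}(\pi)+\mathcal F(U_1,\tau_1)+\dots+\mathcal F(U_m,\tau_m)$ to $\mathcal F(U,\tau)$.
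> 3. For each label $i$, let $\pi_i$ assign $i$ to $A$. Return
> $$\mathcal F_i=\operatorname{profile}(\pi_i)+\sum_U\mathcal F(U,\pi_i),$$
> where $U$ ranges over the components of $G^+-A$.

**Theorem V.1.** *Let $G$ be connected and planar. Every labeling returned by Algorithm 2 in $\mathcal F_i$ is valid, has cost at most $B$, and gives $A$ the label $i$. Conversely, if $\sigma$ is a valid labeling of cost at most $B$ whose cut is $(\mu,h)$-stable, then its profile belongs to $\mathcal F_{\sigma(A)}$. Up to a polynomial in the input size, the running time is*
$$(qn)^{O(h\log B)}\,(W+1)^{O(q)} .$$

*Proof.* *Validity.* We show by induction on $|U|$ that a labeling stored for $(U,\tau)$, taken together with $\tau$, violates no edge of $G$ with an end in $U$.

Consider such an edge. If it has an end in some $U_i$, then its other end lies in $U_i\cup N^+(U_i)$, and the induction hypothesis applies. Otherwise it joins $T$ to $T\cup N^+(U)$, and it was checked in Step 2. The sets $T,U_1,\dots,U_m$ partition $U$, so the profiles add correctly. Finally, every edge of $G$ has an end in a component of $G^+-A$. This proves the first statement.

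*Completeness.* Let $\sigma$ be as stated. By Theorem III.2, we can choose for every $v$ a path $P_v\in\mathcal P$ from $v$ to $A$ on which $\sigma$ has at most $L$ zeros. Apply Section IV to these paths.

They are paths of $G$, so $\sigma$ is sparse on all their prefixes. Hence $(T,\sigma|_T)$ is a piece for every tripod $T$. It follows that $(U,\sigma|_{N^+(U)})$ is a state for every region $U$.

We show by induction on $|U|$ that every region satisfies
$$\operatorname{profile}(\sigma|_U)\in\mathcal F\big(U,\sigma|_{N^+(U)}\big).$$
Take the tripod $T$ from Lemma IV.2. The piece $(T,\sigma|_T)$ passes the first test in Step 2 because $\sigma$ is valid. It passes the second because every $U_i$ is a region. By induction, the profiles of the labelings $\sigma|_{U_i}$ are present. No partial sum of them is discarded, since $\sigma$ has cost at most $B$. So the profile of $\sigma|_U$ is added.

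The components of $G^+-A$ are regions, so Step 3 produces the profile of $\sigma$.

*Running time.* There are at most $(B+1)(W+1)^q$ profiles, and each sum of sets can be formed one term at a time. The total work is thus polynomial in $K$, $B$, $(W+1)^q$ and the input size. We have $|\mathcal Q|=O(n^4B^2)$, $L=O(h\log B)$ and $B\le n^{\log_2B}$. The stated bound follows. ∎

**Theorem V.2.** *In undirected planar graphs with positive integer costs, TMNC and TMEC can be solved exactly in deterministic time $n^{O(\log(\mathrm{OPT}+2))}$, up to a polynomial in the input size.*

*Proof.* By Section II it suffices to treat TMNC. Run Algorithm 2 for $B=2,4,8,\dots$, with $q=h=2$ and with $\mu$ the indicator of $A$. Stop when $\mathcal F_1$ contains a profile in which class $1$ has weight at most $k-l$. Return a cheapest such labeling.

By Theorem V.1, the returned labeling is feasible and has cost at most $B$. So the procedure cannot stop while $B<\mathrm{OPT}$. At the first $B\ge\mathrm{OPT}$, an optimal cut is stable by Lemma II.5(a), and its profile is found. This budget is at most $2(\mathrm{OPT}+2)$, and $W=k\le n$. ∎

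**Theorem V.3.** *In connected undirected planar graphs with positive integer costs, minimum balanced node cuts and edge cuts can be found in deterministic time*
$$(qn)^{O(\gamma^{-1}\log(\mathrm{OPT}+2))}\,(W+1)^{O(q)},$$
*up to a polynomial in the input size.*

*Proof.* Use the same doubling procedure with an arbitrary root, $\mu=w$ and $h=\lceil1/\gamma\rceil$. Search all the sets $\mathcal F_i$ for a cheapest profile whose classes each have weight at most $(1/q+\gamma)W$. Every such profile comes from a feasible labeling. Once $B\ge\mathrm{OPT}$, an optimal profile is present by Lemma II.5(b) and Theorem V.1. ∎

In the next two corollaries, the balanced problems are taken on connected graphs, with fixed $q$ and $\gamma$ and with polynomially bounded total weight $W$.

**Corollary V.4.** *With polynomially bounded positive integer costs, planar TMEC, TMNC, balanced edge cut and balanced node cut can be solved in time $n^{O(\log n)}$. Under these restrictions, none of them is NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

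*Proof.* Here $\mathrm{OPT}\le n^{O(1)}$. Apply Theorems V.2 and V.3. ∎

**Corollary V.5.** *With arbitrary nonnegative rational costs and $0<\varepsilon\le1$, each of these four planar problems has a $(1+\varepsilon)$-approximation that returns a feasible solution. The running time is $n^{O(\log(n/\varepsilon))}$, up to a polynomial in the input size.*

*Proof.* We again work with node cuts. To test whether $\mathrm{OPT}=0$, make all nodes of positive cost undeletable, give the remaining deletable nodes cost $1$, and use the budget $B=n$.

Otherwise, try every positive node cost $c^*$ as the largest cost in an optimal cut $C^*$. Make the costlier nodes undeletable. Put $\delta=\varepsilon c^*/n$, and give the remaining deletable nodes the costs
$$c'(u)=\lfloor c(u)/\delta\rfloor+1 .$$
Every allowed cut now costs at most $B=\lceil n(n/\varepsilon+1)\rceil$. So one run of Algorithm 2 finds a $c'$-optimal feasible cut $C$, if there is one. For the correct guess,
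$$c(C)\le\delta\,c'(C)\le\delta\,c'(C^*)\le c(C^*)+\delta n\le(1+\varepsilon)\,c(C^*).$$
Return the cheapest cut over all guesses. ∎

## VI. Future Work

- Our exact algorithms are quasi-polynomial, and we have not shown that these problems are in P. For polynomially bounded costs, it would suffice to compute in polynomial time a path list as in Theorem III.2 with $L=O(1)$. Sections IV and V would need no change.
- For exponentially large costs, our quasi-polynomial guarantee is only approximate. We do not know the exact complexity of planar TMC in that case.
- We do not settle planar bisection. Lemma II.5(b) needs room to move a light set to the smaller side, and a bisection leaves no room. For polynomially bounded integer costs, Theorem V.3 does give, in quasi-polynomial time, a cut no more expensive than the minimum bisection with at most $(1/2+1/\log n)\,n$ nodes on each side.
- Theorem III.2 holds in every connected graph. It would be useful to know which other graph classes admit a decomposition like that of Lemma IV.2.
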